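# Adaptive Estimation of the Regression Discontinuity Model without an Upper Bound on Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun (2005) estimates a regression discontinuity at the optimal rate, up to a logarithmic factor, when the Hölder exponent $s$ lies in a fixed compact interval. We give an estimator whose guarantee is uniform over all $s\in(0,\infty]$. Under zero-one loss its rate is $\sqrt{1+\bar s}\,(\lambda_n(s)/n)^{\bar s/(2\bar s+1)}$. Here $\bar s$ is $s$ truncated at about $\log n/(2\log\log n)$, and the penalty $\lambda_n(s)$ falls from order $\log\log n$ at fixed $s$ to one at the truncation point. We require a design density bounded above and below near the cut-off, and either a known bound on the noise level or Sun's moment and continuity conditions. A lower bound for Gaussian errors and uniform design shows that this rate cannot be improved uniformly. When the neighborhood of smoothness and the noise level are known, we also determine the price of adaptation, up to absolute constants, for any family of classes defined by bounds on Hölder seminorms whose rates are small relative to the error standard deviation. The main tool is a nonlinear estimator that adapts to the polynomial order at no cost in rate, which no linear estimator can do.

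**Keywords:** Adaptive estimator, Gevrey class, infinite smoothness, local polynomial, minimax rate, polynomial order

**JEL Classification Numbers:** C13, C14

## 1 Introduction

We study the sharp regression discontinuity model

$$y=m(x)+\alpha d+\varepsilon,\qquad d=1\{x\ge 0\},\qquad E(\varepsilon|x)=0. \tag{1}$$

The cut-off has been placed at zero, and $m$ is continuous there. The jump $\alpha$ is to be estimated from $n$ independent copies of $(x,y)$.

Following Hahn, Todd and Van der Klaauw (2001) and Porter (2003), one usually fits a polynomial on each side of the cut-off. If $m$ has known Hölder smoothness $s$, this gives the optimal rate $n^{-s/(2s+1)}$. Sun (2005, Theorem 3) lets the data choose the bandwidth and the order. His estimator has error

$$O_p\left(n^{-s/(2s+1)}\log n\,(\log\log n)^{1/2}\right) \tag{2}$$

uniformly over $s$ in a fixed interval $[s_*,s^*]\subset(0,\infty)$. He suggests taking $s^*=\infty$, but his theorem does not cover that choice. The restriction matters because the variance of a boundary fit grows with the square of its order. Indeed, Theorem 3 below implies that (2) fails for every estimator if $s$ ranges over $(0,\infty)$ and the factor $\log n\,(\log\log n)^{1/2}$ is replaced by any $o(\log n/\log\log n)$.

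Much is known about bounded ranges of smoothness. Under quadratic loss, adaptation replaces $n$ by $n/\log n$ (Lepski (1990), Lepski and Spokoiny (1997)). Under zero-one loss it is free over finitely many classes (Cai and Low (2006)). Armstrong (2015) finds that $n/\log\log n$ is the right effective sample size for one-sided tests with $s\le1$, including tests for a discontinuity under monotonicity; see also Spokoiny (1996). For the discontinuity model, Armstrong and Kolesár (2018) treat a known class, Tuvaandorj (2020) uses a white noise approximation, and Pei, Lee, Card and Weber (2022) select the order by estimated asymptotic mean squared error.

Less is known beyond a bounded range. Tsybakov (1998) lets the largest Sobolev index grow slowly with the sample size in white noise. Bertin, Klutchnikoff and Ouimet (2025) and Bertin and Klutchnikoff (2026) adapt to each fixed $s>0$ in density estimation, boundary points included, with a logarithmic loss. Efromovich (1998), Lepski and Levit (1998) and Artiles and Levit (2003) adapt over scales of analytic or infinitely differentiable classes indexed by a few parameters. The closest work on growing smoothness is Zhu (2023). For known smoothness and integrated squared error, she shows that smoothness beyond about $\log n/(2\log\log n)$ brings no gain. We know of no earlier result that gives the adaptive rate at a boundary uniformly over all degrees of smoothness.

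This paper strengthens Sun's theorem in three ways.

First, we remove both bounds on $s$. Under Sun's conditions on the errors and the design, with positive density at the cut-off, one estimator attains the rate stated in the abstract uniformly over $s\in(0,\infty]$ (Theorem 5). For fixed $s$ this rate is $(\log\log n/n)^{s/(2s+1)}$, which improves (2) and is what Armstrong's result would lead one to expect. The contribution is the uniformity. A factor $\sqrt{s}$ appears, the rate saturates at $\log n/(\sqrt n\log\log n)$, and the penalty for adaptation disappears as saturation is reached. Each feature is matched by a lower bound in the Gaussian model (Theorem 3).

Second, we show that the choice of order is free. Given a resolution, one estimator performs as well as if the best order were known, up to a factor that does not depend on the number of candidate orders (Theorem 1). Every linear estimator loses an unbounded factor in this problem (Proposition 2).

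Third, we go beyond the nested Hölder scale. Take any family of classes defined by arbitrary bounds on Hölder seminorms of any orders, on a known neighborhood and with a known noise level. Provided the rates are small relative to the error standard deviation, the price of adaptation depends only on how many dyadic orders of magnitude the rates occupy (Theorem 6). For an unknown Gevrey index the price is $(\log\log\log n)^{1/2}$.

Our results concern rates. The absolute constants are very large, and we make no claim about performance at the sample sizes found in applications.

Section 2 constructs the estimator at a fixed resolution. Section 3 gives the optimal rates, Section 4 the adaptive estimator, and Section 5 the extension to arbitrary families. All proofs are in Section 6. We write $X=(x_1,\dots,x_n)$, and $\|\cdot\|$ is the Euclidean norm. Powers of two include $1$.

## 2 Tapered Local Polynomial Estimation

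**Definition.** For $s>0$ write $s=\ell+\tau$ with $\ell$ an integer and $\tau\in(0,1]$. Let $[m]_{s,h}$ be the smallest $L$ such that, on each of $[0,h)$ and $(-h,0]$, the function $m$ is $\ell$ times differentiable and

$$|m^{(\ell)}(x)-m^{(\ell)}(x')|\le L|x-x'|^\tau .$$

Derivatives at zero are one-sided, and $[m]_{s,h}=\infty$ if there is no such $L$.

Sun's class $\mathcal M(s,\delta,K)$ consists of the $m$ with $[m]_{s,\delta}\le K$ and with $|m^{(j)}|\le K$ for $0\le j\le \ell$ on $[0,\delta)$ and $(-\delta,0]$. In $\mathcal M(\infty,\delta,K)$ the latter bound holds for all $j\ge0$. For a fixed law of $(x,\varepsilon)$, let $\mathcal P(s,\delta,K)$ be the set of models (1) with $m\in\mathcal M(s,\delta,K)$ and $|\alpha|\le K$.

**Assumption 1.** On $(-\delta,\delta)$, $x$ has a density $f$ with $0<\underline f\le f\le\bar f<\infty$, and $E(\varepsilon^2|x)\le\sigma^2$.

Put $\kappa=(\bar f/\underline f)^{1/2}$ and $\omega=\sigma/\underline f^{1/2}$. We call $\omega$ the noise level. In the *Gaussian model*, $x$ is uniform on $(-\delta,\delta)$ and $\varepsilon\sim N(0,\sigma^2)$ is independent of $x$. In that model we take $\underline f=\bar f=1/(2\delta)$.

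For an integer $k\ge1$ define the Fejér polynomial $F_k$, of degree $k-1$, by

$$F_k(\sin^2\theta)=\left(\frac{\sin k\theta}{k\sin\theta}\right)^2 .$$

Fix a power of two $N$ and a window $h>0$, and call $V=N^2/h$ the *resolution*. For $a\in\mathcal A=\{1,2,4,\dots,N\}$ define the taper

$$Q_a(u)=F_N(u)\,F_{6N/a}(u)^a .$$

Use the observations with $0\le x_i<h$, and put $u_i=x_i/h$. Let $w_i$ be the weights that give the intercept in an ordinary least squares fit of a polynomial of degree $15N$ in $x_i$. If the fit is not unique, set $w_i=0$. Define

$$T(a,a')=\sum_i w_i\,Q_a(u_i)Q_{a'}(u_i)\,y_i,\qquad \tilde c^+=\min_{a\in\mathcal A}\max_{a'\in\mathcal A}T(a,a'). \tag{3}$$

Compute $\tilde c^-$ in the same way from the pairs $(-x_i,y_i)$ with $-h<x_i<0$, and set $\tilde\alpha(N,h)=\tilde c^+-\tilde c^-$. Its bias is governed by

$$b_m(N,h)=\inf_{0<s\le N}\Gamma(s+1)\,V^{-s}\,[m]_{s,h}.$$

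**Theorem 1.** *Let Assumption 1 hold, let $h\le\delta$, and put $C_0=5\times10^5$. For every $t\ge1$ there is an event determined by $X$, of probability at least $1-1/t-C_0V/(n\underline f)$, on which for all $(m,\alpha)$*

$$\left\{E\left[(\tilde\alpha(N,h)-\alpha)^2\,\middle|\,X\right]\right\}^{1/2}\le C_0\left(\sqrt t\,\kappa\, b_m(N,h)+\omega\sqrt{V/n}\right).$$

**Remarks**

1. The taper $Q_a$ controls Taylor remainders of order $s\in(a/2,a]$, whatever the second taper may be. So one whole row and column of the symmetric array $T$ have small bias, and the min-max inherits that bias without a test or a threshold. The tapers converge geometrically as $a$ grows, so the size of the array does not enter the variance.

2. Estimators indexed by pairs of hypotheses are used by Cai and Low (2004) and Goldenshluger and Lepski (2011). Juditsky and Nemirovski (2020) combine such estimators by a min-max. Powers of the Fejér kernel are a classical device in approximation theory. What we add is a family of tapers for which all orders can be combined at a boundary with absolute constants.

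The nonlinear step in (3) cannot be dropped. Consider the Gaussian model with $h=\delta$, and let

$$\epsilon=\sigma N/\sqrt n,\qquad \mathcal U=\{(m,\alpha):b_m(N,\delta)\le\epsilon\}.$$

When $N^2/n$ is small, Theorem 1 gives conditional mean squared error $O(\epsilon^2)$ on $\mathcal U$ for most designs.

**Proposition 2.** *In the Gaussian model, let $N$ exceed a sufficiently large absolute constant. With probability at least $3/4$, the design is such that all weights $w_1,\dots,w_n$ satisfy*

$$\sup_{\mathcal U}E\Big[\Big(\sum_i w_iy_i-\alpha\Big)^2\,\Big|\,X\Big]\ge\frac{\epsilon^2\log N}{240\log\log N}.$$

This covers local polynomial estimators with any kernel, order and bandwidth chosen from the design alone.

## 3 Optimal Rate of Convergence

Let $s_n$ solve $(1+s_n)^{2s_n+1}=n$, so that $s_n\sim\log n/(2\log\log n)$. For $s\in(0,\infty]$ and $\lambda\ge1$, put $\bar s=\min(s,s_n)$ and

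$$v_n(s,\lambda)=(1+\bar s)\left(\frac n\lambda\right)^{\frac1{2\bar s+1}},\qquad r_n(s,\lambda)=\sqrt{1+\bar s}\left(\frac\lambda n\right)^{\frac{\bar s}{2\bar s+1}}.$$

These satisfy $r_n^2=\lambda v_n/n$. Write $v_n(s)=v_n(s,1)$. Differentiating its logarithm shows that, once $s_n\ge e-1$, $v_n(s)$ decreases from $n$ to $v_n(\infty)=(1+s_n)^2$. For $s'\le s''$ define

$$\lambda_n(s',s'')=\log\left(e+\log\frac{v_n(s')}{v_n(s'')}\right),\qquad \lambda_n(s)=\lambda_n(s,\infty).$$

**Theorem 3.** *Fix $\delta,K>0$.*

*(a) In the Gaussian model there is $c>0$, depending only on $(\delta,K,\sigma)$, such that for all large $n$ and simultaneously for all $0<s'\le s''\le\infty$,*

$$\inf_{\hat\alpha}\ \sup_{s\in[s',s'']}\ \sup_{P\in\mathcal P(s,\delta,K)}P\Big(|\hat\alpha-\alpha|\ge c\,r_n\big(s,\lambda_n(s',s'')\big)\Big)\ge\frac14 .$$

*(b) Under Assumption 1 there are $(N,h)$, depending only on $(n,s,\delta)$, such that*

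$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{s\in(0,\infty]}\ \sup_{P\in\mathcal P(s,\delta,K)}P\big(|\tilde\alpha(N,h)-\alpha|\ge C\,r_n(s,1)\big)=0 .$$

**Remarks**

1. Taking $s'=s''$ shows that $r_n(s,1)$ is the minimax rate for known $s$, with constants that do not depend on $s$. It equals $(1+s_n)/\sqrt n$ for every $s\ge s_n$. The threshold $s_n$ agrees asymptotically with the one Zhu (2023) finds for integrated error. The saturated rate here is larger than her root mean integrated squared error by a factor of order $\sqrt{s_n}$.

2. The endpoints $s',s''$ may depend on $n$. If they are fixed and distinct, then $\lambda_n(s',s'')\sim\log\log n$.

## 4 A Rate Adaptive Estimator

It remains to choose the resolution. A *ladder* consists of powers of two $N_0<N_1<\dots<N_J$ and windows $h_0\ge h_1\ge\dots\ge h_J>0$. Put

$$V_j=N_j^2/h_j,\qquad B_j=\lceil3\log(j+2)\rceil,\qquad \xi_j=\sqrt{V_jB_j/n}.$$

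At level $j$, form $B_j$ disjoint blocks of $\lfloor n/B_j\rfloor$ observations and compute $\tilde\alpha(N_j,h_j)$ in each. Let $\hat\alpha_j$ be a median of the results. This is the device of Nemirovski and Yudin (1983), and it lets us work with two moments.

For a positive scale $\psi$, which may depend on the data, define

$$D_j=\max_{j\le k\le J}\big(|\hat\alpha_j-\hat\alpha_k|-2\psi\xi_k\big)_+,\qquad \hat\jmath=\arg\min_{0\le j\le J}\,(D_j+2\psi\xi_j),\qquad \hat\alpha_A=\hat\alpha_{\hat\jmath}.$$

Ties go to the smallest index. This is Lepski's method in the form used by Goldenshluger and Lepski (2011). Let $C_1=400C_0$.

**Theorem 4.** *Let Assumption 1 hold and suppose $\xi_J^2\le\underline f/(2C_1)$. For every $(m,\alpha)$ and every $j\le J$ with $h_j\le\delta$,*

$$P\Big(|\hat\alpha_A-\alpha|>5C_1\kappa\,b_m(N_j,h_j)+5\psi\xi_j\ \text{ and }\ \psi\ge C_1\omega\Big)\le(j+2)^{-3}.$$

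For Sun's classes we use the *standard ladder*. Let $N_0$ be the smallest power of two with $N_0\ge1+s_n$, and set

$$N_j=2^jN_0,\qquad h_j=\frac1{\log(j+e)},\qquad J=\max\{j:V_j\le n/\log n\}. \tag{4}$$

This is well defined for large $n$ and depends on nothing but $n$. The scale $\psi$ can be estimated under the next assumption. It follows from Sun's Assumption 2 together with $f(0)>0$, which his variance formula also requires.

**Assumption 2.** Near zero, $x$ has a continuous density with $f(0)>0$, and $E(|\varepsilon|^{2+\zeta}|x)$ is bounded for some $\zeta>0$. The conditional variance $E(\varepsilon^2|x)$ has one-sided limits $\sigma_+^2$ and $\sigma_-^2$ at zero.

Let $n_0$ be the number of observations with $|x_i|<n^{-1/2}$, and let $\overline{y^2}$ be the average of $y_i^2$ over them. Put

$$\hat f=\frac{n_0}{2\sqrt n},\qquad \hat\psi^2=\frac{8C_1^2\,(1+\overline{y^2})}{\hat f},$$

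with $\hat\psi=1$ if $n_0=0$. Our main result is the following.

**Theorem 5.** *Let $\hat\alpha_A$ use the standard ladder. Suppose that either (i) Assumption 1 holds and $\psi\ge C_1\omega$ is a constant, or (ii) Assumption 2 holds and $\psi=\hat\psi$. Put*

$$\rho_n(s)=r_n(s,\lambda_n(s))=\sqrt{1+\bar s}\,\big(\lambda_n(s)/n\big)^{\bar s/(2\bar s+1)}.$$

*Then for all $\delta,K>0$,*

$$\lim_{C\to\infty}\limsup_{n\to\infty}\ \sup_{s\in(0,\infty]}\ \sup_{P\in\mathcal P(s,\delta,K)}P\big(|\hat\alpha_A-\alpha|\ge C\rho_n(s)\big)=0 .$$

**Remarks**

1. In case (ii) the estimator uses none of $s,\delta,K,f,\sigma$. Restricting the supremum to $[s_*,s^*]$ gives the conclusion of Sun's Theorem 3 for this estimator, with $\log n\,(\log\log n)^{1/2}$ replaced by $(\log\log n)^{s/(2s+1)}$.

2. The orders of magnitude in four regimes are as follows.

| Smoothness | Rate for known $s$ | Factor paid for adaptation |
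|---|---|---|
| $s$ fixed | $n^{-s/(2s+1)}$ | $(\log\log n)^{s/(2s+1)}$ |
| $s=\sqrt{\log n}$ | $(\log n)^{1/4}\,n^{-s/(2s+1)}$ | $(\log\log n)^{1/2}$ |
| $s=s_n/2$ | $\sqrt{s_n}\;n^{-s/(2s+1)}$ | $(\log\log\log n)^{1/2}$ |
| $s_n\le s\le\infty$ | $\log n/(\sqrt n\log\log n)$ | $1$ |

3. The rate is sharp in every part of the range, in the following sense. Given any $s'$, possibly depending on $n$, choose $s''\ge s'$ with $v_n(s'')^2=v_n(s')v_n(\infty)$. Then
$$\lambda_n(s',s'')\le\lambda_n(s)\le2\lambda_n(s',s'')\quad\text{for all } s\in[s',s''].$$
By Theorem 3(a), no estimator attains $o(\rho_n(s))$ uniformly on this interval. This does not exclude an improvement at finitely many values of $s$ chosen in advance.

## 5 Arbitrary Families of Smoothness Classes

Sun's classes impose the same bound on every derivative. We now allow any *profile* $\mathbf K=(K_s)_{s>0}$ with $K_s\in[0,\infty]$. Let

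$$\mathcal M(\mathbf K,\delta)=\{m:[m]_{s,\delta}\le K_s\text{ for all }s>0\},$$

with $\alpha$ unrestricted. Hölder balls of any radius, polynomials, and analytic, Gevrey and Denjoy–Carleman classes are all of this form. Two such classes need not be nested. For real $N\ge1$ and $u>0$ put

$$\beta_{\mathbf K}(N)=\inf_{0<s\le N}K_s\,\Gamma(s+1)\left(\frac\delta{N^2}\right)^s,\qquad R(\mathbf K,u)=\inf_{N\ge1}\{\beta_{\mathbf K}(N)+uN\}.$$

Let $u_\lambda=\omega\sqrt{\lambda/(n\delta)}$. Let $\mathcal K$ be any nonempty family of profiles with $\sup_{\mathcal K}R(\mathbf K,u_1)<\infty$. Denote by $M(\lambda)$ the number of distinct integers

$$\left\lfloor\log_2\{R(\mathbf K,u_\lambda)/u_\lambda\}\right\rfloor,\qquad \mathbf K\in\mathcal K .$$

The ratio $R(\mathbf K,u)/u$ is at least one and is nonincreasing in $u$, so $M(\lambda)$ is bounded over $\lambda\ge1$. Let $\lambda^*$ be the smallest power of two with $\log(1+M(\lambda^*))\le\lambda^*$, and write $R_{\mathbf K}=R(\mathbf K,u_{\lambda^*})$.

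**Theorem 6.** *Suppose $\sup_{\mathcal K}R_{\mathbf K}\le\sigma/\sqrt{32C_1}$.*

*(a) Under Assumption 1 there is a ladder, depending on $(\mathcal K,n,\delta,\omega)$, such that $\hat\alpha_A$ with $\psi=C_1\omega$ satisfies*

$$\sup_{\mathbf K\in\mathcal K}\ \sup_{m\in\mathcal M(\mathbf K,\delta),\,\alpha}P\big(|\hat\alpha_A-\alpha|>30C_1\kappa R_{\mathbf K}\big)\le\frac18 .$$

*(b) In the Gaussian model, every estimator satisfies*

$$\sup_{\mathbf K\in\mathcal K}\ \sup_{m\in\mathcal M(\mathbf K,\delta),\,\alpha}P\big(|\hat\alpha-\alpha|\ge R_{\mathbf K}/640\big)\ge\frac14 .$$

**Remarks**

1. For a single profile, $\lambda^*=1$. In general, adaptation replaces $n$ by $n/\lambda^*$. It is free whenever the rates lie within a bounded factor of one another, however many classes there are and however different their shapes.

2. The family need not be specified in advance. With $N_j=2^j$ and $h_j=\delta$, Theorem 4 applies to all profiles at once and inflates the stochastic term at level $j$ by only $O(\sqrt{\log(j+2)})$.

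**Corollary 7.** *Fix $K,\Theta,\delta,\omega>0$ and $1\le\gamma'<\gamma''<\infty$. Let $\mathcal K$ consist of the Gevrey profiles with index $\gamma\in[\gamma',\gamma'']$, given by $K_j=K\Theta^j(j!)^\gamma$ at positive integers $j$ and $K_s=\infty$ elsewhere. Uniformly in $\gamma$,*

$$R_{\mathbf K}\asymp(\log n)^{(\gamma+1)/2}\left(\frac{\log\log\log n}{n}\right)^{1/2}.$$

*For known $\gamma$ the triple logarithm is absent. If $\gamma'>1$, the estimator of Theorem 5(i) also attains the displayed rate.*

## 6 Appendix of Proofs

We use two classical inequalities (see Borwein and Erdélyi (1995)).

- *Bernstein.* A trigonometric polynomial $p$ of degree at most $q$ satisfies $\sup|p'|\le q\sup|p|$.
- *V. A. Markov.* An algebraic polynomial $p$ of degree at most $q$ satisfies, for $1\le j\le q$,
$$\sup_{[0,1]}|p^{(j)}|\le2^j\prod_{i=0}^{j-1}\frac{q^2-i^2}{2i+1}\,\sup_{[0,1]}|p|\le\frac{(2q^2)^j}{j!}\sup_{[0,1]}|p| .$$

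We also use the following bounds on the gamma function, for $s,y>0$:

$$y^se^{-y}\le\Gamma(s+1)\le\max(1,s)^s . \tag{A.1}$$

The first comes from restricting the gamma integral to $[y,\infty)$. The second follows from $\Gamma(s+1)=s(s-1)\cdots(\tau+1)\Gamma(\tau+1)$ and $\Gamma(\tau+1)\le1$.

Finally, $F_k(0)=1$, and on $[0,1]$

$$0\le F_k(u)\le\min\{1,(k^2u)^{-1}\},\qquad 1-F_k(u)\le k^2u/3 . \tag{A.2}$$

The first bound is immediate from the definition. For the second, use $F_k(\sin^2\theta)=k^{-2}\sum_{|i|<k}(k-|i|)\cos2i\theta$, together with $1-\cos2i\theta\le2i^2\sin^2\theta$ and $\sum_{|i|<k}(k-|i|)i^2=k^2(k^2-1)/6$.

**Lemma A.1.** *Let Assumption 1 hold, let $h\le\delta$, and put $\nu=n\underline f/(120^2V)$. With probability at least $1-16/\nu$, the fit used in (3) is unique and $\|w\|^2\le8/\nu$.*

**Proof.** Write $x=h\sin^2\theta$, and cut $[0,\pi/2]$ into $H=120N$ cells of length $\Delta=\pi/(2H)$. In the variable $x$, the $k$-th cell has length

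$$h\sin\Delta\,\sin((2k-1)\Delta)\ge hk'/H^2,\qquad k'=\min(k,H+1-k).$$

Its expected number of observations is therefore at least $k'\nu$. By the binomial Chernoff bound, the probability that some cell has at most $\nu/2$ observations is at most $2\sum_{k\ge1}e^{-k\nu/8}\le16/\nu$.

Suppose that no cell does. Let $p$ have degree at most $15N$ and $\max_{[0,h]}|p|=1$. The function $p(h\sin^2\theta)$ is a trigonometric polynomial of degree at most $30N$. By Bernstein's inequality, $|p|\ge1-30N\Delta\ge1/2$ on a cell containing a maximizer. Hence $\sum_ip(x_i)^2\ge\nu/8$. This proves uniqueness, and it gives

$$\|w\|^2=\sup_{p\neq0}\frac{p(0)^2}{\sum_ip(x_i)^2}\le\frac8\nu. \qquad\blacksquare$$

**Proof of Theorem 1.** We treat the right side; the left is the same. Let $g=m+\alpha$ on $[0,h)$, and work on the event of Lemma A.1. Then $\sum_iw_ip(x_i)=p(0)$ for every polynomial $p$ of degree at most $15N$.

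*Bias.* Fix $s\le N$ with $[m]_{s,h}<\infty$, and let $p_s$ be the Taylor polynomial of $g$ at zero of degree $\ell$. The integral form of the remainder (or the definition, if $\ell=0$) gives

$$|g(x)-p_s(x)|\le[m]_{s,h}\,x^s\,\frac{\Gamma(\tau+1)}{\Gamma(s+1)}\le\frac{[m]_{s,h}\,x^s}{\Gamma(s+1)}.$$

Let $a$ be the smallest element of $\mathcal A$ with $a\ge s$. We claim that $(a/6)^s\le\Gamma(s+1)$. If $s>1$, then $a<2s$, and the claim follows from (A.1) with $y=s$. If $s\le1$, then $a=1$, and convexity of $\log\Gamma$ gives $\log\Gamma(s+1)\ge s\Gamma'(1)\ge-s\log6$.

By (A.2), with $u=x/h$,

$$F_{6N/a}(u)^a\,x^s\le F_{6N/a}(u)^s\,x^s\le\left(\frac{a^2}{36V}\right)^s\le\Gamma(s+1)^2V^{-s}.$$

Since $0\le Q_{a'}\le1$, it follows that for every $a'\in\mathcal A$,

$$Q_a(u)Q_{a'}(u)\,|g(x)-p_s(x)|\le F_N(u)\,\Gamma(s+1)V^{-s}[m]_{s,h}.$$

Each taper has degree below $7N$ and equals one at zero. The product of two tapers and $p_s$ thus has degree at most $15N$ and value $g(0)$ at zero. Put

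$$S^2=\sum_iF_N(u_i)^2,\qquad Z=\max_{a,a'\in\mathcal A}\Big|\sum_iw_iQ_a(u_i)Q_{a'}(u_i)\varepsilon_i\Big| .$$

By the Cauchy–Schwarz inequality, for our particular $a$ and every $a'$,

$$|T(a,a')-g(0)|\le\Gamma(s+1)V^{-s}[m]_{s,h}\,\|w\|S+Z .$$

The array is symmetric, so $\min_{a'}T(a',a)\le\tilde c^+\le\max_{a'}T(a,a')$. Hence $\tilde c^+$ obeys the same bound. Taking the infimum over $s$ yields

$$|\tilde c^+-g(0)|\le b_m(N,h)\,\|w\|S+Z. \tag{A.3}$$

*Noise.* Put $e_0=F_N$ and $e_a=F_N-Q_a$ for $a\in\mathcal A$. By (A.2),

$$0\le e_a(u)\le\frac1{N^2u}\cdot a\cdot\frac{(6N/a)^2u}{3}=\frac{12}a .$$

Expanding $Q_aQ_{a'}=(e_0-e_a)(e_0-e_{a'})$ gives

$$Z\le\sum_{k,k'\in\{0\}\cup\mathcal A}\Big|\sum_iw_ie_k(u_i)e_{k'}(u_i)\varepsilon_i\Big| .$$

Minkowski's inequality now yields

$$\{E(Z^2|X)\}^{1/2}\le\sigma\|w\|\Big(1+\sum_{a\in\mathcal A}\frac{12}a\Big)^2\le625\,\sigma\|w\| .$$

*Conclusion.* By (A.2), $ES^2\le2n\bar f/V$. So $S^2\le4tn\bar f/V$ outside an event of probability $1/(2t)$. Lemma A.1 gives $\|w\|\le340\{V/(n\underline f)\}^{1/2}$. The right side of (A.3) therefore has conditional root mean square at most

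$$680\sqrt t\,\kappa\, b_m(N,h)+212500\,\omega\sqrt{V/n}.$$

Adding the two sides proves the bound. The excluded designs have probability at most $1/t+32/\nu\le 1/t+C_0V/(n\underline f)$. ∎

**Proof of Proposition 2.** The argument is a quantitative form of the Watson–Carleman uniqueness theorem for asymptotic series. Put $t=60\log\log N/\log N$, which is below one for large $N$, and $R=1/(2\sqrt t)$. By Markov's inequality, with probability at least $3/4$,

$$\sum_{x_i\ge0}e^{-2Vx_i/t}\le nt/N^2 .$$

Fix such a design, and suppose some weights have conditional mean squared error at most $R^2\epsilon^2$ on $\mathcal U$. The variance alone forces $\|w\|\le RN/\sqrt n$. Define

$$G(z)=\sum_{x_i\ge0}w_ie^{-Vx_i/z}-1 .$$

This function is bounded and analytic on $\operatorname{Re}z>0$, and continuous up to the imaginary axis away from zero. By the Cauchy–Schwarz inequality, $|G(t)|\ge1-R\sqrt t=1/2$.

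For $\operatorname{Re}z\ge0$ and $z\ne0$, consider the regression function $A\operatorname{Re}(e^{\mathrm i\vartheta}e^{-Vx/z})1\{x\ge0\}$, with $A>0$. It has $[m]_{j,\delta}\le A(V/|z|)^j$ at integers $j\ge1$, so it belongs to $\mathcal U$ when $A\min_{1\le j\le N}j!\,|z|^{-j}=\epsilon$. Its bias is $A\operatorname{Re}(e^{\mathrm i\vartheta}G(z))$. As $\vartheta$ is arbitrary,

$$|G(z)|\le R\min_{1\le j\le N}j!\,|z|^{-j}.$$

On the imaginary axis take $j=\lfloor|y|/e\rfloor$ if $e\le|y|\le N$, and $j=1$ otherwise. This gives

$$\log|G(\mathrm iy)|\le\log R+\log^+(1/|y|)-\tfrac16|y|\,1\{e\le|y|\le N\}.$$

For a bounded analytic function on the half-plane, $\log|G(t)|$ is at most the integral of $\log|G(\mathrm iy)|$ against the Poisson kernel $t/\{\pi(t^2+y^2)\}$ (Garnett (1981), Chapter II). The term $\log^+(1/|y|)$ contributes at most $1+\log(1/t)$. Thus

$$-\log2\le\log R+1+\log(1/t)-\frac t{6\pi}\log(N/e).$$

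The right side is at most $(3/2-10/\pi)\log\log N+O(1)$, which tends to $-\infty$. This is a contradiction for large $N$, and $R^2=\log N/(240\log\log N)$. ∎

The lower bounds rest on the next lemma. For real $N>0$ and $A>0$, let $P_{N,A}$ be the Gaussian model with

$$\alpha=A,\qquad m(x)=A\{F_{\lceil N/2\rceil}(x/\delta)-1\}1\{x\ge0\}.$$

Let $P_0$ be the Gaussian model with $m=0$ and $\alpha=0$. Part (b) is a mixture argument of the kind used by Spokoiny (1996) and Armstrong (2015).

**Lemma A.2.** *(a) Under $P_{N,A}$ we have $|m|\le A$ on $(-\delta,\delta)$, and*

$$[m]_{s,\delta}\le\frac{2A(N^2/\delta)^s}{\Gamma(s+1)}\ \text{ for all }s>0,\qquad [m]_{s,\delta}=0\ \text{ for }s\ge N/2 .$$

*(b) Let $N_1,\dots,N_M>0$ satisfy $N_{i+1}\ge4N_i$, and let*

$$0<A_i\le\sigma\min\Big\{1,\ \frac{N_i}{20}\sqrt{\frac{\log(1+M)}n}\Big\}.$$

*For every estimator there are an index $i$ and $P\in\{P_0,P_{N_i,A_i}\}$ with $P(|\hat\alpha-\alpha|\ge A_i/2)\ge1/4$.*

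**Proof.** (a) The polynomial $p=F_{\lceil N/2\rceil}$ takes values in $[0,1]$ and has degree below $N/2$. This gives the bound on $|m|$ and the vanishing of the seminorm for $s\ge N/2$. Markov's inequality gives $\sup|p^{(j)}|\le N^{2j}/j!$ for all $j\ge0$. The $\tau$-Hölder constant of $p^{(\ell)}$ is therefore at most

$$\big(2\sup|p^{(\ell)}|\big)^{1-\tau}\big(\sup|p^{(\ell+1)}|\big)^\tau\le\frac{2N^{2s}}{(\ell!)^{1-\tau}((\ell+1)!)^\tau}\le\frac{2N^{2s}}{\Gamma(s+1)},$$

where the last step is log-convexity of $\Gamma$. Rescaling by $\delta$ proves (a).

(b) Write $p_i=F_{\lceil N_i/2\rceil}$. For $i\le k$, (A.2) gives

$$\int_0^1p_ip_k\le\int_0^\infty\Big(\frac4{N_i^2u}\Big)^{1/4}\min\Big(1,\frac4{N_k^2u}\Big)du=\frac{64}3\,\frac{(N_i/N_k)^{1/2}}{N_iN_k}\le\frac{22\cdot2^{-|i-k|}}{N_iN_k}.$$

Let $g_i=A_ip_i(x/\delta)1\{x\ge0\}$, and let $\mathcal L_i$ be the likelihood ratio of the sample under $P_{N_i,A_i}$ to that under $P_0$. Since $0\le g_ig_k\le\sigma^2$ and $e^v\le1+2v$ on $[0,1]$,

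$$E_0\mathcal L_i\mathcal L_k=\big(Ee^{g_ig_k/\sigma^2}\big)^n\le\exp\Big(\frac{nA_iA_k}{\sigma^2}\int_0^1p_ip_k\Big)\le(1+M)^{2^{-|i-k|}/12}\le1+\frac{M\,2^{-|i-k|}}{12}.$$

Average over $i$ and $k$, using $\sum_{i,k}2^{-|i-k|}\le3M$. The uniform mixture of the alternatives then has chi-square divergence at most $1/4$ from $P_0$, and hence total variation distance at most $1/4$.

Let $A_*=\min_iA_i$. If $P_0(|\hat\alpha|\ge A_*/2)\ge1/4$, we are done. Otherwise the event $|\hat\alpha|<A_*/2$ has probability above $1/2$ under the mixture, and so under some $P_{N_i,A_i}$. On that event $|\hat\alpha-A_i|>A_i/2$. ∎

**Lemma A.3.** *Use the ladder (4) and fix $j_0$ with $h_{j_0}\le\delta$. Put $L=\log\{v_n(s)/v_n(\infty)\}$. For all large $n$, all $s\in(0,\infty]$ and all $\lambda\in[1,\lambda_n(s)]$, there is $j\in[j_0,J]$ such that*

$$V_j\le8^{j_0+1}v_n(s,\lambda),\qquad j\le j_0+1+L,\qquad \sup_{m\in\mathcal M(s,\delta,K)}b_m(N_j,h_j)\le2K\,r_n(s,\lambda).$$

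**Proof.** Extend (4) to all $j\ge0$. Then $4\le V_{j+1}/V_j\le8$ and $v_n(\infty)\le V_0\le4v_n(\infty)$. For large $n$ we have $J\ge j_0$ and $V_J>n/(8\log n)$.

Put $W=v_n(s,\lambda)$. Since $\lambda\le\log(e+L)\le e^{L/2}$, we have $v_n(\infty)\le W\le v_n(s)$. Let $j_1$ be the first index with $V_{j_1}\ge W$. Then $V_{j_1}\le8W$ and $j_1\le1+L$. The choice $j=\min\{\max(j_0,j_1),J\}$ therefore satisfies the first two claims. For the third we distinguish three cases.

*Case 1: $j\ge j_1$ and $s\le s_n$.* Here $s\le N_j$, and (A.1) gives

$$b_m(N_j,h_j)\le K\{(1+s)/W\}^s=K(\lambda/n)^{s/(2s+1)}\le Kr_n(s,\lambda).$$

*Case 2: $j\ge j_1$ and $s>s_n$.* Here $\lambda=1$ and $W=(1+s_n)^2$. The order $t=\min(s,\lceil s_n\rceil)$ satisfies $[m]_{t,\delta}\le K$ and $s_n\le t\le1+s_n\le N_j$. Hence

$$b_m(N_j,h_j)\le K(t/W)^t\le K(1+s_n)^{-s_n}=Kn^{-s_n/(2s_n+1)}\le Kr_n(s,1).$$

*Case 3: $j=J<j_1$.* Here $v_n(s)>n/(8\log n)$, so $n^{2\bar s/(2\bar s+1)}<8(1+s_n)\log n$. This forces $s=O(\log\log n/\log n)$. For large $n$,

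$$b_m(N_J,h_J)\le K(8\log n)^sn^{-s}\le2Kn^{-s/(2s+1)}\le2Kr_n(s,\lambda).\qquad\blacksquare$$

**Proof of Theorem 3.** *Part (a).* Write $\Lambda=\lambda_n(s',s'')$ and $L=\log\{v_n(s')/v_n(s'')\}$. Let $\eta^2=\min(1,\delta/e^2)$. For $s\in[s',s'']$ put

$$\Omega=(n/\Lambda)^{1/(2\bar s+1)},\qquad N(s)=\eta\sqrt{v_n(s,\Lambda)},\qquad A(s)=c_1r_n(s,\Lambda)=c_1\sqrt{1+\bar s}\,\Omega^{-\bar s},$$

where $c_1=\min\{K/(2e),\sigma\eta/40\}$. Since $\Lambda\le\log(e+\log n)\le\sqrt n$, we have $\Omega\ge\sqrt{1+s_n}$. So for all large $n$, uniformly in $s,s',s''$, we have $\eta^2\Omega/\delta\ge1$ and $A(s)\le c_1$.

We first check that $P_{N(s),A(s)}\in\mathcal P(s,\delta,K)$. Both $|m|$ and $|\alpha|$ are at most $c_1\le K$. For a piecewise polynomial, $[m]_{j,\delta}=\sup|m^{(j)}|$ at integers $j\ge1$. It thus suffices to show that $[m]_{t,\delta}\le K$ for all finite $t\le s$.

By Lemma A.2(a), only $t<N(s)/2$ matters. Such $t$ satisfy $t\le\bar s$, because $N(s)\le1+s_n$ when $s>s_n$. Lemma A.2(a) and (A.1) with $y=1+\bar s$ give

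$$[m]_{t,\delta}\le2A(s)\,e^{1+\bar s}(\eta^2\Omega/\delta)^{t}\le2A(s)\,e^{1+\bar s}(\eta^2\Omega/\delta)^{\bar s}\le2ec_1\sqrt{1+\bar s}\,e^{-\bar s}\le K .$$

Next let $M=1+\lfloor L/6\rfloor$. We have

$$\frac{v_n(s',\Lambda)}{v_n(s'',\Lambda)}\ge\frac{e^L}\Lambda\ge e^{L/2}\ge16^{M-1}.$$

By continuity there are $t_1,\dots,t_M\in[s',s'']$ with $N(t_i)=4^{i-1}N(s'')$. Moreover $\Lambda\le\log(e+6M)\le4\log(1+M)$, so

$$A(t_i)=\frac{c_1}\eta N(t_i)\sqrt{\frac\Lambda n}\le\frac{\sigma N(t_i)}{20}\sqrt{\frac{\log(1+M)}n}.$$

Lemma A.2(b) applies, and $P_0$ belongs to every class. This proves (a) with $c=c_1/2$.

*Part (b).* Take $(N,h)=(N_j,h_j)$ from Lemma A.3 with $\lambda=1$. Then $V_j/n\le1/\log n$, and both $b_m(N_j,h_j)$ and $\sqrt{V_j/n}$ are $O(r_n(s,1))$ uniformly in $s$ and $m$. Apply Theorem 1 and Chebyshev's inequality, and let $t\to\infty$. ∎

**Proof of Theorem 4.** Write $b_k=b_m(N_k,h_k)$. The sequence $b_k$ is nonincreasing and $\xi_k$ is increasing. Since $V_J\ge1/\delta\ge2\underline f$, the condition on $\xi_J$ implies $B_J\le n$. Each block at level $k$ therefore has at least $n/(2B_k)$ observations.

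Fix $k\in[j,J]$. Apply Theorem 1 to one block with $t=400$, and then Chebyshev's inequality with factor $20$. The block estimate errs by more than $C_1(\kappa b_k+\omega\xi_k)$ with probability at most $3/400<1/100$. If the median errs by more than this, so do at least half of the blocks. That has probability at most

$$2^{B_k}100^{-B_k/2}=5^{-B_k}\le(k+2)^{-4}.$$

Summing over $k\ge j$, we find that outside an event of probability $(j+2)^{-3}$,

$$|\hat\alpha_k-\alpha|\le C_1\kappa b_j+C_1\omega\xi_k\quad\text{for all }k\in[j,J].$$

Suppose these inequalities hold and $\psi\ge C_1\omega$. Then $D_j\le2C_1\kappa b_j$. By the definitions of $D$ and $\hat\jmath$,

$$|\hat\alpha_{\hat\jmath}-\hat\alpha_j|\le D_{\min(j,\hat\jmath)}+2\psi\xi_{\max(j,\hat\jmath)}\le2(D_j+2\psi\xi_j)\le4C_1\kappa b_j+4\psi\xi_j .$$

Adding the bound for $|\hat\alpha_j-\alpha|$ finishes the proof. ∎

**Proof of Theorem 5.** We first show that in both cases Assumption 1 may be assumed, and that for some constant $\bar\psi$,

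$$P(C_1\omega\le\psi\le\bar\psi)\to1\quad\text{uniformly over all the classes.} \tag{A.4}$$

In case (i) there is nothing to prove. In case (ii), shrinking $\delta$ only enlarges the classes. So we may suppose that Assumption 1 holds with $\underline f=f(0)/2$, $\bar f=2f(0)$ and $\sigma^2=1+\max(\sigma_+^2,\sigma_-^2)$.

Let bars denote averages over $|x_i|<n^{-1/2}$. The moment condition makes $\varepsilon^2$ conditionally uniformly integrable near zero. The weak law for triangular arrays then gives

$$\hat f\to_pf(0),\qquad \overline{\varepsilon^2}\to_p(\sigma_+^2+\sigma_-^2)/2 .$$

Neither quantity involves $(m,\alpha)$. The function $\mu=m+\alpha d$ is bounded by $2K$ near zero, so $\overline{\mu\varepsilon}=o_p(1)$ uniformly, by Chebyshev's inequality. Thus

$$\overline{\varepsilon^2}-o_p(1)\le\overline{y^2}\le\overline{\varepsilon^2}+4K^2+o_p(1).$$

The upper bound supplies $\bar\psi$. The lower bound gives $\hat\psi^2/C_1^2\ge4\sigma^2/f(0)-o_p(1)=2\omega^2-o_p(1)$. This proves (A.4).

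Since $J\le\log n$, we have $\xi_J^2=O(\log\log n/\log n)$, so Theorem 4 applies for large $n$. Fix $j_0$ with $h_{j_0}\le\delta$, and take $j$ from Lemma A.3 with $\lambda=\lambda_n(s)=\log(e+L)$. With constants depending only on $j_0$, we have $B_j=O(\lambda_n(s))$ and hence $\xi_j=O(\rho_n(s))$. Also $b_m(N_j,h_j)\le2K\rho_n(s)$.

By Theorem 4 and (A.4), there is a constant $C$ for which

$$\limsup_{n\to\infty}\ \sup_{s\in(0,\infty]}\ \sup_{P\in\mathcal P(s,\delta,K)}P\big(|\hat\alpha_A-\alpha|\ge C\rho_n(s)\big)\le(j_0+2)^{-3}.$$

The estimator does not depend on $j_0$, which can be taken arbitrarily large. ∎

**Proof of Theorem 6.** Write $u=u_{\lambda^*}$, $M=M(\lambda^*)$ and $i(\mathbf K)=\lfloor\log_2(R_{\mathbf K}/u)\rfloor\ge0$.

*Part (a).* Take as ladder the $M$ distinct values of $2^{i(\mathbf K)+1}$, with every $h_j=\delta$. Then $J=M-1$ and $B_j\le\lceil3\log(1+M)\rceil\le4\lambda^*$.

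Fix $\mathbf K$ and let $N_j=2^{i(\mathbf K)+1}$, so that $R_{\mathbf K}<uN_j\le2R_{\mathbf K}$. Some $N'\ge1$ satisfies $\beta_{\mathbf K}(N')+uN'<uN_j$. Then $N'<N_j$, and $\beta_{\mathbf K}$ is nonincreasing. Consequently, for $m\in\mathcal M(\mathbf K,\delta)$,

$$b_m(N_j,\delta)\le\beta_{\mathbf K}(N_j)\le2R_{\mathbf K},\qquad \omega\xi_j\le2uN_j\le4R_{\mathbf K}.$$

At the top level, the second inequality and the hypothesis give $\xi_J^2\le\underline f/(2C_1)$. Theorem 4 and $\kappa\ge1$ now prove (a).

*Part (b).* We first show that

$$\log(1+M)\ge\lambda^*/4. \tag{A.5}$$

This is clear if $\lambda^*=1$. Otherwise, note that doubling $\lambda$ divides each ratio $R(\mathbf K,u_\lambda)/u_\lambda$ by a factor in $[1,\sqrt2]$. Each integer counted by $M(\lambda)$ thus falls by zero or one, and so $M\ge M(\lambda^*/2)/2$. By minimality of $\lambda^*$,

$$2\log(1+M)\ge\log(1+M(\lambda^*/2))>\lambda^*/2,$$

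which is (A.5).

Keep the values of $i(\mathbf K)$ that have the more frequent parity, and choose one profile for each. Their number $M'$ is at least $M/2$, so $\log(1+M')\ge\lambda^*/8$. For each chosen profile put $N=2^{i(\mathbf K)-1}$ and $A=R_{\mathbf K}/320$. Then $2uN\le R_{\mathbf K}<4uN$, and the chosen values of $N$ have successive ratios of at least four.

If $N=1/2$, then $m=0$ under $P_{N,A}$. If $N\ge1$, then $\beta_{\mathbf K}(N)\ge R_{\mathbf K}-uN\ge2A$. In either case Lemma A.2(a) shows that $m\in\mathcal M(\mathbf K,\delta)$. In the Gaussian model $u=\sigma\sqrt{2\lambda^*/n}$, so

$$A\le\frac{\sigma N}{80}\sqrt{\frac{2\lambda^*}n}\le\frac{\sigma N}{20}\sqrt{\frac{\log(1+M')}n}.$$

Also $A\le\sigma$. Lemma A.2(b) completes the proof. ∎

**Proof of Corollary 7.** With $y=\{N^2/(\Theta\delta)\}^{1/(\gamma+1)}$,

$$\beta_{\mathbf K}(N)=K\min_{1\le j\le N}(j!/y^j)^{\gamma+1}.$$

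By (A.1) this is at least $Ke^{-(\gamma+1)y}$. Since $\gamma\ge1$, we have $y=O(N)$. For a small constant $c\le1/e$ and large $N$, the choice $j=\lfloor cy\rfloor$ is admissible and gives $j!/y^j\le e^{-j}$. Hence $-\log\beta_{\mathbf K}(N)\asymp N^{2/(\gamma+1)}$ for large $N$, uniformly in $\gamma$.

It follows that, uniformly in $\gamma$ and in $1\le\lambda\le\log n$,

$$R(\mathbf K,u_\lambda)/u_\lambda\asymp(\log n)^{(\gamma+1)/2}.$$

Thus $M(\lambda)\asymp\log\log n$ and $\lambda^*\asymp\log\log\log n$. For a single $\gamma$ we have $\lambda^*=1$.

Finally let $\gamma'>1$ and $t=\lceil\log n\rceil$. In the standard ladder take the first $j$ with $V_j\ge e\Theta t^{\gamma+1}$. Then $V_j\asymp(\log n)^{\gamma+1}$ and $j\asymp\log\log n$, so both $B_j$ and $1/h_j$ are of order $\log\log\log n$. For large $n$ this gives $j\le J$, $h_j\le\delta$ and $N_j=(V_jh_j)^{1/2}\ge t$. Therefore

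$$b_m(N_j,h_j)\le K(\Theta t^{\gamma+1}/V_j)^t\le K/n,$$

and Theorem 4 gives the stated rate. ∎
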